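# LIMITS OF ADJUSTING DUAL ITERATES IN STABILIZED SEQUENTIAL QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer, Izmailov, and Scheck proposed to steer Newton-type methods away from critical Lagrange multipliers by recomputing the dual iterate from the primal one. We prove three limits on what this can achieve for stabilized sequential quadratic programming. First, take any multiplier estimate that uses only first-order data, shares the invariances of the method, and is smooth under rescaling. On some 2-regular problem with Lipschitzian second derivatives, the method then converges only linearly from *every* starting point near the solution. For the original estimate, the solution can even be repelling. Second, on an open set of homogeneous quadratic problems with two variables and one constraint, the original estimate generates chaotic dual iterates. The starting points whose runs are well-defined and stay near the solution form a nowhere dense set of positive measure. For almost all of them we determine the exact rate, which is not quadratic. Third, unless NP = RP, every polynomial-time choice of dual iterates needs $\Omega(n\log n)$ iterations, on some problems with $n$ variables, to approximate a stationary point to an accuracy that a suitable fixed multiplier gives in $O(\log n)$ iterations.

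**Key words.** equality constraints, critical multipliers, multiplier estimates, stabilized sequential quadratic programming, lower bounds, expanding maps

**AMS subject classifications.** 90C30, 90C55, 90C60, 65K05

## 1. Introduction.

When the constraints of an optimization problem are degenerate, Newton-type methods tend to approach critical Lagrange multipliers and to lose their superlinear rate (see [8, section 7.1] and [9]). Stabilized sequential quadratic programming (sSQP), due to Wright [15], is fast when started near a noncritical multiplier [7]. However, critical multipliers retain domains of attraction for this method too [6].

Building on an idea from [2], Fischer, Izmailov, and Scheck [3] replace the dual iterate by an explicit function of the primal one. We call this function the dual modification (DM) estimate; inequality constraints are treated in [4]. Two results support the technique. The estimate stays away from a given critical multiplier on a cone of primal points [3, Theorem 3.4]. An estimate that stays near a compact set of noncritical multipliers on a whole neighborhood makes sSQP quadratically convergent [3, Theorem 4.1]. The authors point out the gap between these statements, and they report that their dual sequences often do not converge.

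The closest earlier negative result is the last part of [3, Example 3.1], where the DM estimate is critical along two lines. That example leaves room for a convergence theorem covering most starting points, or most problems, or a better estimate. More recently, Wu, Wang, and Hu [16] constructed one trajectory of ordinary sSQP without primal superlinear convergence. They also gave a multiplier correction restoring this rate, which requires a dual starting point near a noncritical multiplier.

Here we show that excluding some starting points does not close the gap, and neither does changing the formula within a natural class. For every first-order estimate that has the invariances of sSQP and is smooth under rescaling, we construct a problem with two variables and two constraints on which convergence is linear from all nearby starting points. The hypotheses of [3, Theorem 3.4] hold there at every critical multiplier.

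Excluding exceptional problems does not close the gap either. On an open set of homogeneous quadratic problems in the plane, the DM estimate makes the direction of the iterate follow an expanding circle map. No open set of starting points then gives runs that all stay near the solution. Almost every run that does stay has both critical multipliers among its dual accumulation points and converges more slowly than quadratically.

Finally, we allow the estimate to use all problem data, memory, and randomness, and require only polynomial running time. Unless NP = RP, there are problems on which it cannot prevent a long linear phase that a well-chosen multiplier avoids. This last result concerns stationary points rather than minimizers, and it bounds the iteration count rather than the asymptotic rate.

Section 2 fixes the setting. Sections 3, 4, and 5 prove the three results in turn, and section 6 lists what remains open.

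## 2. Problem setting and preliminaries.

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$ be twice continuously differentiable. We study the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad h(x)=0, \tag{2.1}$$

with Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$. Vector norms are Euclidean, and matrix norms are spectral. All our examples are fully degenerate at $\bar x=0$:

$$h(0)=0,\qquad f'(0)=0,\qquad h'(0)=0. \tag{2.2}$$

Hence every $\lambda\in\mathbb R^l$ is a Lagrange multiplier associated with $0$. It is *critical* if the matrix $\mathcal H(\lambda)=\frac{\partial^2L}{\partial x^2}(0,\lambda)$ is singular.

At a pair $(x,\lambda)$, write

$$J=h'(x),\quad W=\frac{\partial^2L}{\partial x^2}(x,\lambda),\quad \sigma=\left\|\left(\frac{\partial L}{\partial x}(x,\lambda),\,h(x)\right)\right\|,\quad G=\frac1\sigma J^\top J.$$

The next primal iterate $x^+$ of sSQP solves

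$$(W+G)x^+=Wx-\frac{\partial L}{\partial x}(x,\lambda)+\frac1\sigma J^\top(Jx-h(x)). \tag{2.3}$$

We say that the step is *defined* if $\sigma>0$ and $W+G$ is nonsingular. If $f$ and $h$ are homogeneous quadratic, the right-hand side of (2.3) equals $Gx/2$.

The *primal sSQP method* [3, Algorithm 4.1] iterates (2.3) with $\lambda=\widetilde\lambda(x)$ for a given mapping $\widetilde\lambda$. When $\operatorname{rank}J=l$, the DM estimate is

$$\lambda_{\rm DM}(x)=(JJ^\top)^{-1}\big(h(x)-Jf'(x)\big). \tag{2.4}$$

We call a problem satisfying (2.2) *admissible* if it has the following properties:

- The origin is the unique global solution, and $f''$ and $h''$ are Lipschitz-continuous near it.
- The constraints are 2-regular in every direction: $\operatorname{rank}h''(0)[\xi]=l$ for all $\xi\ne0$.
- If $\xi\neq0$ and $\mathcal H(\lambda)\xi=0$ for some $\lambda$, then $h''(0)[\xi,\xi]\ne0$.
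- A noncritical multiplier exists.

For an admissible problem, [3, Theorem 3.4] applies to every critical multiplier and every unit vector in the corresponding kernel. By [3, Theorem 4.1], any fixed noncritical multiplier gives local quadratic convergence. Slow convergence on such a problem is therefore caused by the choice of $\widetilde\lambda$.

## 3. Invariant first-order estimates.

We first show the mechanism on a quadratic problem where the DM estimate is critical everywhere. In this section $n=l=2$, and $\mathbb R^2$ is identified with $\mathbb C$.

*Example* 3.1. Consider the admissible problem with

$$f(x)=\tfrac18\|x\|^2,\qquad h(x)=\big(\tfrac12(x_1^2-x_2^2),\ 2x_1x_2\big).$$

For $x\ne0$, the matrix $J$ is invertible and $h(x)=Jx/2$. Thus (2.4) gives

$$\mathcal H(\lambda_{\rm DM}(x))\,x=f'(x)+J^\top\lambda_{\rm DM}(x)=J^{-1}h(x)=x/2.$$

The trace of $\mathcal H(\lambda)$ is $1/2$ for all $\lambda$, so the other eigenvalue is zero. Hence $\lambda_{\rm DM}(x)$ is critical for every $x\neq0$. In moving away from the critical multiplier whose kernel contains $x$, the estimate lands on the one whose kernel is orthogonal to $x$.

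To find the rate, let $x=\rho e^{i\vartheta}$. In the basis $(x/\rho,\ ix/\rho)$ we have $W=\operatorname{diag}(1/2,0)$ and $G=\tau\Gamma$. Here $\tau=\rho^2/\sigma\le2\rho$, and the symmetric matrix $\Gamma$ satisfies

$$\det\Gamma=4,\qquad \Gamma_{12}=\tfrac32\sin4\vartheta,\qquad \Gamma_{22}=\sin^22\vartheta+4\cos^22\vartheta.$$

Solving (2.3) gives

$$x^+=\frac{4\tau+i\Gamma_{12}/2}{\Gamma_{22}+8\tau}\,x. \tag{3.1}$$

Since $|\Gamma_{12}|\le\Gamma_{22}$, we have $\|x^+\|\le\|x\|/2$. If $\Gamma_{12}\neq0$, the argument of the factor in (3.1) differs from $\pm\pi/2$ by at most $16\rho/|\Gamma_{12}|$. One step therefore changes $\Gamma_{12}$ by at most $96\rho/|\Gamma_{12}|$.

Suppose that $0<\rho_0\le\sin^2(4\vartheta_0)/400$, and let $\gamma$ be the initial value of $|\Gamma_{12}|$. As long as $|\Gamma_{12}|\ge\gamma/2$, the accumulated change is at most $384\rho_0/\gamma\le\gamma/2$. By induction, $|\Gamma_{12}|\geq\gamma/2$ throughout, and (3.1) yields

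$$\frac{|\sin4\vartheta_0|}{14}\le\frac{\|x^{k+1}\|}{\|x^k\|}\le\frac12\quad\text{for all }k.$$

Thus convergence is only linear from a set of starting points of density one at the origin.

This particular example could be avoided by changing the weight of $h(x)$ in (2.4). We now introduce a class that includes all such changes.

DEFINITION 3.2. *An invariant first-order estimate has the form $\widetilde\lambda(x)=R(f'(x),h(x),h'(x))$, where $R(g,c,J)\in\mathbb R^l$ is defined whenever $\operatorname{rank}J=l$ and satisfies the following conditions:*

(R1) *$R(U^\top g,\,Qc,\,QJU)=QR(g,c,J)$ for all orthogonal matrices $U$ and $Q$.*

(R2) *$R(g+J^\top\mu,\,c,\,J)=R(g,c,J)-\mu$ for all $\mu\in\mathbb R^l$.*

(R3) *The function $R_\tau(g,c,J)=R(\tau g,\tau^2c,\tau J)$, $\tau>0$, extends to a continuously differentiable function of $(\tau,g,c,J)$ for $\tau\ge0$.*

Condition (R1) expresses invariance under orthogonal changes of variables and constraints. Condition (R2) expresses invariance under adding $\langle\mu,h\rangle$ to the objective. The sSQP iteration itself has both invariances. The scaling in (R3) is the one the data undergo as $x\to0$ under (2.2).

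The class contains $(JJ^\top)^{-1}(\beta c-Jg)$ for every real $\beta$, and hence both the DM and the least squares estimates. One may also add corrections such as $c$ or $c/\operatorname{tr}(JJ^\top)$.

THEOREM 3.3. *For every invariant first-order estimate with $n=l=2$, there is an admissible problem with the following properties. The distance from $\widetilde\lambda(x)$ to the set of critical multipliers is $O(\|x\|)$. The primal sSQP step is defined at all $x\ne0$ near $0$, and*

$$\lim_{x\to0}\frac{\|x^+\|}{\|x\|}=\frac12. \tag{3.2}$$

*For the DM estimate, the problem can be chosen so that the limit in* (3.2) *is any prescribed positive number.*

*Proof.* With real parameters $a\neq0$, $b$, and $\omega$ to be chosen, let

$$f(x)=\frac a2|x|^2+\frac b3|x|^3,\qquad h(x)=\frac12x^2(1+i\omega|x|). \tag{3.3}$$

The nonquadratic terms are positively homogeneous of degree three and smooth away from $0$, so the second derivatives are Lipschitz-continuous. The origin is the only feasible point, and $h''(0)[\xi,\zeta]=\xi\zeta$. The eigenvalues of $\mathcal H(\lambda)$ are $a\pm|\lambda|$. Hence the problem is admissible, and its critical multipliers form the circle $|\lambda|=|a|$.

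We have $f(e^{i\alpha}x)=f(x)$ and $h(e^{i\alpha}x)=e^{2i\alpha}h(x)$. By (R1), $\widetilde\lambda(e^{i\alpha}x)=e^{2i\alpha}\widetilde\lambda(x)$, and the step commutes with rotations. It thus suffices to consider $x=(\rho,0)$ with $\rho>0$.

Put $s=\omega\rho$. At this point $f'(x)=\rho(a+b\rho,\,0)$, $h(x)=\rho^2c_s$, and $J=\rho J_s$, where

$$c_s=\frac12\begin{pmatrix}1\\ s\end{pmatrix},\qquad J_s=\begin{pmatrix}1&-s\\ 3s/2&1\end{pmatrix}.$$

The second derivatives are $f''(x)=\operatorname{diag}(a+2b\rho,\ a+b\rho)$ and

$$\partial_{11}h=1+3is,\qquad \partial_{12}h=i-2s,\qquad \partial_{22}h=-1-is/2. \tag{3.4}$$

Define $p(\tau,s)=J_s^\top R_\tau(0,c_s,J_s)$. This function depends only on $R$, and it is continuously differentiable by (R3). Let $\lambda=\widetilde\lambda(x)$. Since $J$ is invertible, (R2) gives

$$\frac{\partial L}{\partial x}(x,\lambda)=\rho\,p(\rho,s). \tag{3.5}$$

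Applying (R1) with $U=Q=\operatorname{diag}(1,-1)$ shows that $p_1$ is even and $p_2$ is odd in $s$. Consequently, there are numbers $\varphi$ and $\varphi_1$, independent of $a$, $b$, and $\omega$, such that

$$p_1(\rho,\omega\rho)=\varphi+\varphi_1\rho+o(\rho),\qquad p_2(\rho,\omega\rho)=O(\rho).$$

In components, (3.5) reads

$$\lambda_1+\tfrac32s\lambda_2=p_1-a-b\rho,\qquad \lambda_2-s\lambda_1=p_2. \tag{3.6}$$

Suppose first that $\varphi\ne0$, and take $a=\varphi/2$ and $b=\varphi_1/2$. By (3.6), $\lambda_1=a+b\rho+o(\rho)$ and $\lambda_2=O(\rho)$. In particular, $|\lambda|=|a|+O(\rho)$. From (3.4) and (3.6),

$$W_{11}=\varphi+O(\rho),\qquad W_{12}=p_2-s\lambda_1,\qquad W_{22}=o(\rho).$$

Moreover, $\sigma=|\varphi|\rho+O(\rho^2)$, so $G=(\rho/|\varphi|)I+O(\rho^2)$. We also have

$$J^\top(Jx-h(x))=\tfrac12\rho^3(1+3s^2,\ s).$$

Equation (2.3) therefore becomes

$$\begin{pmatrix}\varphi+O(\rho)&O(\rho)\\ O(\rho)&\rho/|\varphi|+o(\rho)\end{pmatrix}x^+=\begin{pmatrix}O(\rho^2)\\ -a\omega\rho^2+O(\rho^3)\end{pmatrix}.$$

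The determinant is $\rho\operatorname{sign}\varphi+o(\rho)$, so the step is defined for small $\rho$. Cramer's rule gives $x_1^+=O(\rho^2)$ and $x_2^+=-|\varphi|a\omega\rho+o(\rho)$. Hence

$$\lim_{x\to0}\frac{\|x^+\|}{\|x\|}=\frac{\varphi^2|\omega|}2,$$

and $\omega$ can be chosen to give any positive limit. For the DM estimate, $p=J_s^{-1}c_s$, so $\varphi=1/2$ and $\varphi_1=0$. This proves the last assertion.

If $\varphi=0$, take $a=1$ and $b=\omega=0$. Then $p_1=O(\rho)$ and $p_2=0$, so

$$\lambda=(p_1-1,\,0),\qquad W=\operatorname{diag}(p_1,\ 2-p_1),\qquad 0<\sigma=O(\rho^2).$$

Again $|\lambda|=|a|+O(\rho)$. Now $G=\gamma I$, where $\gamma=\rho^2/\sigma$ is bounded away from zero. The step is defined and equals $x^+=\gamma x/(2(p_1+\gamma))$, which gives (3.2). ∎

*Remark* 3.4. For the DM estimate, consider

$$f(x)=|x|^2/8,\qquad h(x)=\tfrac12x^2(1+16i|x|).$$

The limiting ratio is $2$, so every run starting at a sufficiently small $x^0\ne0$ leaves a fixed neighborhood of the solution. Yet the second-order sufficient condition holds for every multiplier with $|\lambda|<1/4$.

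## 4. Failures that persist under perturbations.

The problems in section 3 are tuned to the estimate. We now turn to open sets of problems with $n=2$ and $l=1$. Write

$$e(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad B_0=\operatorname{diag}(1,-1).$$

The first observation applies to any invariant first-order estimate with the separation property of [3, Theorem 3.4]. Put $\psi=R_0(0,\,1/2,\,(1,0))$. If $f''(0)=aI$ and $h''(0)=B_0$, then $-a$ is a critical multiplier with kernel vector $e(0)$. By (R2) and (R3), $\widetilde\lambda(\rho e(0))\to-a+\psi$ as $\rho\to0+$. Separation from this multiplier thus requires $\psi\ne0$.

PROPOSITION 4.1. *Consider an invariant first-order estimate with $n=2$, $l=1$, and $\psi\ne0$, and put $a=|\psi|/3$. Suppose that* (2.2) *holds and that $(f''(0),h''(0))$ is close enough to $(aI,B_0)$. Then every sufficiently small circle centered at $0$ contains a point where the primal sSQP step is not defined.*

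*Proof.* First let the Hessians equal $(aI,B_0)$. Along the ray through $e(0)$, the matrix $W$ tends to $\operatorname{diag}(\psi,\,2a-\psi)$, whose determinant is negative. Along the ray through $e(\pi/4)$, the limiting data are unchanged if we swap the variables and reverse the sign of the constraint. By (R1) the estimate tends to $0$, so $W$ tends to $aI$, whose determinant is positive.

By continuity of $R_0$, both signs persist for nearby Hessians. Since the limiting matrices are nonsingular, $\sigma/\|x\|$ is bounded away from zero near the origin on both rays. Hence $G\to0$ along them, and $\det(W+G)$ takes both signs on every small circle. Either $\sigma$ vanishes somewhere on that circle, or this determinant is continuous there and has a zero. ∎

For the DM estimate, $\psi=1/2$ and $a=1/6$. One might expect the exceptional points in Proposition 4.1 to affect only a few runs. We show next that, for quadratic problems, they affect almost every local run.

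We use two facts about a real-analytic circle map $T$ with $T'\ge2$.

(E1) The map has an ergodic invariant probability measure whose density is bounded above and bounded away from zero [11].

(E2) Let $I_k$ be arcs whose lengths have an infinite sum. Then, for almost every $\vartheta$, the inclusion $T^k\vartheta\in I_k$ holds infinitely often (see [10], and [13] for linear maps).

If the sum of the lengths is finite, the inclusion holds only finitely often for almost every $\vartheta$, by (E1) and the ordinary Borel–Cantelli lemma.

Let $S_r$ be the set of starting points $x^0\neq0$ for which all iterates satisfy $\|x^k\|\le r$ and the step is defined at every nonzero iterate.

THEOREM 4.2. *Let $A$ and $B$ be symmetric matrices sufficiently close to $I/6$ and $B_0$, respectively. Then the problem with*

$$f(x)=\tfrac12\langle Ax,x\rangle,\qquad h(x)=\tfrac12\langle Bx,x\rangle$$

*is admissible and has exactly two critical multipliers. For primal sSQP with the DM estimate, the following hold for all sufficiently small $r>0$.*

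(a) *The set $S_r$ is nowhere dense, although its complement in the disk of radius $r$ has area $O(r^3)$.*

(b) *For almost every $x^0\in S_r$, the sequence $\{x^k\}$ is infinite and converges to $0$. The accumulation points of $\{\lambda_{\rm DM}(x^k)\}$ fill an interval containing both critical multipliers in its interior.*

(c) *Let $\{\alpha_k\}$ be a positive sequence. The quantity*

$$\sup_k\frac{\|x^{k+1}\|}{\alpha_k\|x^k\|^2}$$

*is finite for almost every $x^0\in S_r$ if $\sum1/\alpha_k<\infty$. Otherwise it is infinite for almost every $x^0\in S_r$. In particular, for almost every $x^0\in S_r$, convergence is not quadratic.*

*Proof.* We begin by separating the direction of the iterate from its length. For $x=\rho e$ with $e=e(\vartheta)$, the DM estimate equals

$$\ell(\vartheta)=\frac{h(e)-\langle Ae,Be\rangle}{\|Be\|^2}.$$

Put $H=A+\ell(\vartheta)B$, $d(\vartheta)=\det H$, and $w(\vartheta)=(\operatorname{adj}H)Be$, where $\operatorname{adj}$ denotes the adjugate. Then $\sigma=\rho\nu$, where $\nu=(\|He\|^2+\rho^2h(e)^2)^{1/2}$. Define

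$$\Delta(\rho,\vartheta)=\nu\, d(\vartheta)+\rho\langle Be,w(\vartheta)\rangle.$$

If $\nu>0$, the matrix $W+G=H+(\rho/\nu)(Be)(Be)^\top$ has determinant $\Delta/\nu$ and maps $w$ to $(\Delta/\nu)Be$. The step is then defined exactly when $\Delta\neq0$, and

$$x^+=\frac{\rho^2h(e(\vartheta))}{\Delta(\rho,\vartheta)}\,w(\vartheta). \tag{4.1}$$

For $(A,B)=(I/6,B_0)$, direct computation gives

$$\ell=\frac{\cos2\vartheta}3,\quad d=\frac{1-4\cos^22\vartheta}{36},\quad \|He\|^2=\frac{1+8\cos^22\vartheta}{36},\quad w=-\frac{e(3\vartheta)}6. \tag{4.2}$$

On the circle $\mathbb T=\mathbb R/\pi\mathbb Z$, each step therefore triples the angle.

By (4.2) and continuity, the following properties hold for all nearby $(A,B)$:

- The vectors $He$ and $w$ never vanish. The direction of $w$ defines an analytic map $T:\mathbb T\to\mathbb T$ of degree three with $T'\ge2$.
- The zero set $Z$ of $d$ consists of four simple zeros. The zero set $F$ of $h(e(\cdot))$ has two points, and $F\cup T(F)$ is disjoint from $Z$.
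- The matrix $A$ is positive definite, and $B$ is nonsingular. There are two critical multipliers, close to $\pm1/6$, and both are interior to $\ell(\mathbb T)$.

The last property implies admissibility. Indeed, $(A+\lambda B)\xi=0$ with $\xi\neq0$ forces $\lambda\langle B\xi,\xi\rangle=-\langle A\xi,\xi\rangle\ne0$.

By (4.1), the nonzero iterates have angles $\vartheta_k=T^k\vartheta_0$, and a defined step lands at $0$ exactly when $\vartheta_k\in F$. Write $\rho_k=\|x^k\|$.

Let $\delta(\vartheta)=\operatorname{dist}(\vartheta,Z)$. Since the zeros of $d$ are simple, there is $C\ge1$ such that, whenever $0<\rho\le\delta(\vartheta)/C$, the number $\Delta$ has the sign of $d$ and

$$\frac{|h(e(\vartheta))|\,\rho^2}{C\,\delta(\vartheta)}\le\|x^+\|\le\frac{C\rho^2}{\delta(\vartheta)}. \tag{4.3}$$

Fix disjoint closed arcs $I_z$, centered at the points $z\in Z$ and disjoint from $F$. Take $r$ so small that their radii exceed $Cr$.

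*Convergence.* For $\eta>0$, let

$$\Omega_\eta=\{\vartheta\mid \delta(T^k\vartheta)\ge\eta2^{-k}\text{ for all }k\ge0\}.$$

By (E1), the complement of $\Omega_\eta$ has measure $O(\eta)$. If $\vartheta_0\in\Omega_\eta$ and $\rho_0\le\eta/(4C)$, induction using (4.3) gives

$$\rho_k\le4^{-k}\rho_0,\qquad \frac{\rho_k}{\delta(\vartheta_k)}\le\frac{2^{-k}}{4C}. \tag{4.4}$$

Taking $\eta=4C\rho_0$ and integrating over $\rho_0\leq r$ proves the area estimate in (a).

Reduce $r$ so that $\Omega_{4Cr}$ has positive measure. By (E1), almost every orbit of $T$ is dense, avoids $F$, and enters $\Omega_{4Cr}$. If $x^0\in S_r$ has such an angle, then (4.4) applies from the time of entry. Hence $x^k\to0$, and (4.3) applies for all large $k$. The dual iterates $\ell(\vartheta_k)$ accumulate at every point of $\ell(\mathbb T)$. This proves (b).

*The rate.* If $\sum1/\alpha_k<\infty$, then for almost every angle we have $\delta(\vartheta_k)\ge1/\alpha_k$ for all large $k$. The upper bound in (4.3) makes the supremum in (c) finite.

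If the sum diverges, fix $z\in Z$ and a positive integer $N$. By (E2), for almost every angle there are infinitely many $k$ with $\vartheta_k\in I_z$ and $\delta(\vartheta_k)\le1/(N\alpha_k)$. The lower bound in (4.3) shows that the supremum is at least

$$\frac NC\min_{\vartheta\in I_z}|h(e(\vartheta))|.$$

The minimum is positive and $N$ is arbitrary, so (c) follows.

*Nowhere density.* The complement of $S_r$ in the punctured disk is relatively open. Indeed, leaving the closed disk is an open condition. If instead $\Delta=0$ at some iterate in the disk, then the numerator of (4.1) is nonzero there. For all nearby starting points, the corresponding step is then undefined or leaves the disk. It thus suffices to prove that $S_r$ contains no arc $\{\rho_0e(\vartheta)\mid\vartheta\in I\}$ with $I$ an open interval.

Suppose that it does. Regard $\rho_k$ as a function on $I$, equal to zero once the run has reached the origin. We claim that $\rho_k$ is continuous. This is clear where it is positive. Otherwise, let the orbit of $\vartheta^*$ first meet $F$ at time $j$, and let $\varepsilon=|\vartheta-\vartheta^*|\to0$. Then $\rho_{j+1}(\vartheta)=O(\varepsilon)$ by (4.1), and $\rho_{j+2}(\vartheta)=O(\varepsilon^2)$ because $T(F)\cap Z=\emptyset$. For each fixed $i$, we have $\delta(T^i\vartheta)\ge\varepsilon$ when $\varepsilon$ is small. Thus (4.3) gives $\rho_i(\vartheta)=O(\varepsilon^2)$ for every $i\ge j+2$, by induction. This proves the claim.

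The map $T$ is injective on any forward orbit after at most one point is removed. Each of the two forward orbits starting in $F$ therefore contains at most five of the twelve points of $T^{-1}(Z)$. Choose $z'\in T^{-1}(Z)$ on neither orbit, and put $z=Tz'$.

Since $T$ is expanding, for some large $k$ there are a closed interval $I'\subset I$ and a point $\vartheta'\in I'$ such that $T^k$ maps $I'$ homeomorphically onto $I_z$ and $T^{k-1}\vartheta'=z'$. By the choice of $z'$, we have $\rho_k(\vartheta')>0$.

The continuous function $\Delta(\rho_k(\vartheta),T^k\vartheta)$ has opposite signs at the ends of $I'$, so it has a zero. At this zero $\rho_k>0$, because $\Delta(0,\cdot)$ vanishes on $I_z$ only at $z$. The step is thus undefined at a nonzero iterate, contrary to the definition of $S_r$. ∎

*Remark* 4.3. For the unperturbed problem, (4.2) gives the dual iterates explicitly:

$$\lambda^k=\tfrac13\cos(2\cdot3^k\vartheta_0).$$

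This provides one mechanism for the dual nonconvergence reported in [3, section 4]. The typical loss of primal speed is mild, in agreement with the experiments in [3]: in (c), a factor of order $k\ln^2k$ suffices, while $k\ln k$ does not.

The map $T$ is an inverse iteration with a variable shift. Chaotic behavior of a related scheme, Rayleigh quotient iteration for nonsymmetric matrices, was found in [1].

## 5. When the estimate may use all the data.

The preceding examples can be handled by inspecting second derivatives or by choosing a multiplier at random. Indeed, random substitution finds a nonsingular matrix in an affine family whenever one exists [12]. We now show that efficient choices of any kind can still leave a long linear phase. Ill-conditioning of $\mathcal H(\lambda)$ alone would not prove this, since we must control the actual steps under adaptive and unbounded choices of multipliers.

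A *polynomial-time implementation* of primal sSQP is a possibly randomized algorithm that receives the rational coefficients of a polynomial problem and a rational $x^0$. It outputs rational vectors $\lambda^0,x^1,\lambda^1,x^2,\dots$, producing the first $k$ of them in time polynomial in $k$ and the input length. Whenever the step (2.3) from $(x^k,\lambda^k)$ is defined, $x^{k+1}$ must lie within $n^{-2}\|x^k\|$ of its result. The multipliers are unrestricted.

We use the following consequence of [5]. Given $q$ three-element subsets of $\{1,\dots,l\}$, say that a sign vector *splits* a triple if it is not constant on it. It is NP-hard to distinguish instances where some sign vector splits all triples from instances where every sign vector leaves at least $q/25$ unsplit. We may assume that every element lies in a triple. Call $\lambda\in\mathbb R^l$ *poor* if its signs, with zero counted as positive, leave at least $q/25$ triples unsplit.

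Our construction represents a product as a Schur complement, in the manner of the determinantal representations in [14]. Let $m=4q$ and $n=8m+1$. Throughout, $n$ is sufficiently large, and implied constants are absolute.

For each triple $\{i_1,i_2,i_3\}$, take the four linear forms

$$n^{-3}\lambda_{i_1},\qquad n^{-3}\lambda_{i_2},\qquad n^{-3}\lambda_{i_3},\qquad n^{-3}(\lambda_{i_1}+\lambda_{i_2}+\lambda_{i_3}).$$

List all these forms as $u_1(\lambda),\dots,u_m(\lambda)$. For real $u$, define

$$N(u)=\begin{pmatrix}1&u\\ u&-1\end{pmatrix},\qquad D(u)=\operatorname{diag}(N(u-n),\,N(u+n)),\qquad b=(1,0,1,0)^\top.$$

Since $N(u)^{-1}=N(u)/(1+u^2)$, we have $\|D(u)^{-1}\|\le1$ and

$$\phi(u):=b^\top D(u)^{-1}b=\frac1{1+(u-n)^2}+\frac1{1+(u+n)^2}.$$

Note that $0<\phi\le1+n^{-2}$, $|\phi'|\le\phi$, and $\phi(\pm n)\ge1$.

Let $M(\lambda)$ be block lower bidiagonal, with diagonal blocks $D_j=D(u_j(\lambda))$ and subdiagonal blocks $-bb^\top$. Let $b^j\in\mathbb R^{4m}$ have $b$ in block $j$ and zeros elsewhere. Put

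$$K(\lambda)=\begin{pmatrix}0&M(\lambda)^\top\\ M(\lambda)&0\end{pmatrix},\qquad c=n^{-2}\begin{pmatrix}b^m\\ b^1\end{pmatrix}.$$

For $x=(t,y)\in\mathbb R\times\mathbb R^{n-1}$, define

$$L(x,\lambda)=\frac{t^3}3+\frac12\langle K(\lambda)y,y\rangle-t\langle c,y\rangle. \tag{5.1}$$

This function is affine in $\lambda$. It is the Lagrangian of a problem with cubic $f$ and homogeneous quadratic $h$ that satisfies (2.2) and $\|h''\|\le2n^{-3}$. Set

$$s(\lambda)=c^\top K(\lambda)^{-1}c,\qquad v(\lambda)=(1,\ K(\lambda)^{-1}c),\qquad e^1=(1,0,\dots,0).$$

LEMMA 5.1. *For every $\lambda$, we have $\|K^{-1}\|\le n$, $\|v-e^1\|\le2/n$, and*

$$s(\lambda)=2n^{-4}\prod_{j=1}^m\phi(u_j(\lambda)),\qquad \|h''[v,v]\|\le n^{-2}s(\lambda). \tag{5.2}$$

*If $\lambda$ is poor, then $s(\lambda)\le n^{-1-n/800}$.*

*Proof.* The diagonal blocks of $M^{-1}$ are $D_j^{-1}$. For $j>i$, its $(j,i)$ block is

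$$D_j^{-1}b\,\Big(\prod_{i<k<j}\phi(u_k)\Big)\,b^\top D_i^{-1}.$$

Any product of at most $m$ values of $\phi$ is at most $2$. Every block thus has norm at most $4$, and $\|K^{-1}\|=\|M^{-1}\|\le4m\le n$. The bound on $v$ follows from $\|c\|=2n^{-2}$, and the $(m,1)$ block gives the formula for $s$.

Differentiating $c^\top K^{-1}c$ gives $h''[v,v]=-s'(\lambda)$. Since $|\phi'|\le\phi$, we have $\|s'\|\le2mn^{-3}s\le n^{-2}s$.

For an unsplit triple, at least one of the four forms satisfies $\big||u_j|-n\big|\ge n/2$. Indeed, if the first three do not, they have a common sign and absolute values above $n/2$. Their sum then exceeds $3n/2$ in absolute value. For such a form, $\phi(u_j)\le8/n^2\le1/n$. A poor $\lambda$ therefore satisfies

$$s(\lambda)\le4n^{-4-q/25}\le n^{-1-n/800}.\qquad ∎$$

From (5.1) we have $\mathcal H(\lambda)v=-se^1$ and $W=\mathcal H(\lambda)+2te^1(e^1)^\top$. Hence

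$$W^{-1}=\operatorname{diag}(0,K^{-1})+\frac{vv^\top}{2t-s}\quad\text{if }2t\neq s, \tag{5.3}$$

and (2.3) takes the form

$$(W+G)x^+=t^2e^1+\tfrac12Gx. \tag{5.4}$$

LEMMA 5.2. *Suppose that $t\ne0$, $\|x\|\le n|t|$, and $s(\lambda)\le|t|/n$. Then the step from $(x,\lambda)$ is defined, and*

$$x^+=\tfrac t2e^1+O(|t|/n).$$

*Proof.* Let $g=\frac{\partial L}{\partial x}(x,\lambda)=\mathcal H(\lambda)x+t^2e^1$. Then $\langle v,g\rangle=t^2-st$, and the $y$-part of $g$ is $K(y-tK^{-1}c)$. Therefore

$$\sigma\ge t^2/2,\qquad \|x-tv\|\le n\sigma.$$

We have $\|J\|\le2n^{-2}|t|$. By (5.2),

$$\|Jv\|\le|t|\,\|h''[v,v]\|+\|h''[x-tv,\,v]\|\le n^{-3}t^2+4n^{-2}\sigma\le5n^{-2}\sigma.$$

It follows that $\|G\|\le8n^{-4}$ and $\|Gv\|\le10n^{-4}|t|$. Since $|2t-s|\ge|t|$, formula (5.3) gives $\|W^{-1}G\|\le9n^{-3}$. Thus the step is defined, and (5.4) becomes

$$(I+W^{-1}G)x^+=\frac{t^2}{2t-s}\,v+\frac12W^{-1}Gx.$$

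The assertion follows from $s\le|t|/n$, $\|v-e^1\|\le2/n$, and $\|x\|\le n|t|$. ∎

THEOREM 5.3. *Assume that* NP ≠ RP. *For every polynomial-time implementation of primal sSQP, there are problems of the form* (5.1), *with arbitrarily large $n$, having both of the following properties.*

(a) *There is a multiplier $\lambda^*$ with $\|\lambda^*\|\le n^5$ such that the step from $(x,\lambda^*)$ is defined and satisfies $\|x^+\|\le3n^5\|x\|^2$ whenever $0<\|x\|\le n^{-6}$.*

(b) *When started at $x^0=n^{-6}e^1$, the implementation satisfies, with probability at least $1-1/n$,*

$$\|x^k\|\ge3^{-k}\|x^0\|\quad\text{for all }k\le\frac{n\ln n}{1000}. \tag{5.5}$$

*Proof.* Suppose that $z\in\{\pm1\}^l$ splits all triples, and put $\lambda^*=n^4z$. Every $u_j(\lambda^*)$ equals $\pm n$, so $s(\lambda^*)\ge2n^{-4}$. Formula (5.3) with $t=0$ gives $\|\mathcal H(\lambda^*)^{-1}\|\le n^5$.

For $0<\rho=\|x\|\le n^{-6}$, it follows that $\sigma\ge n^{-5}\rho/2$ and $\|G\|\le\rho$. Hence

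$$\|W+G-\mathcal H(\lambda^*)\|\le3\rho\le n^{-5}/2.$$

Now (5.4) yields (a) for every splittable instance.

Next, suppose that $\lambda^k$ is poor for all $k\le(n\ln n)/1000$. For these $k$ we have $3^{-k}n^{-6}\ge n^{-n/800}$. Lemmas 5.1 and 5.2 then give, by induction,

$$\|x^k\|\le n|t^k|,\qquad |t^k|\ge3^{-k}n^{-6},$$

where $t^k$ is the first component of $x^k$. The permitted error in a step is at most $|t^k|/n$, so it is absorbed by the remainder in Lemma 5.2. Thus (5.5) holds.

Suppose finally that (b) fails for all sufficiently large splittable instances. On each of them, with probability greater than $1/n$, the implementation outputs in polynomial time a multiplier that is not poor. This property can be checked directly. On instances where every sign vector leaves at least $q/25$ triples unsplit, no such multiplier exists. Repeating the run $n$ times therefore solves the NP-hard problem from [5] with one-sided error, contrary to NP ≠ RP. ∎

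*Remark* 5.4. By (a), the fixed multiplier $\lambda^*$ reaches accuracy $n^{-n}$ from $x^0$ in $O(\log n)$ steps. By (b), the implementation needs $\Omega(n\log n)$ steps.

The problems (5.1) have no critical multipliers, since $s>0$ everywhere. Thus [3, Theorem 4.1] gives an asymptotically quadratic rate for every bounded estimate, and Theorem 5.3 limits how early that rate can set in. The origin is not a minimizer of these problems, because $f(t,0)=t^3/3$ on the feasible line $y=0$.

## 6. Conclusions.

No invariant first-order estimate guarantees superlinear convergence of primal sSQP on all admissible problems, even from a single starting point near the solution. For the DM estimate, quadratic convergence also fails for almost all local runs on an open set of planar quadratic problems. More general estimates can avoid these examples. Unless NP = RP, however, the efficient ones cannot match the iteration count of the best fixed multiplier at general stationary points.

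We have treated only sSQP. It remains open whether analogues of Theorem 3.3 hold for the Levenberg–Marquardt and LP-Newton methods tested in [3], and whether Theorem 5.3 holds at local minimizers.
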